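# A Sharp Root-Exponential Error Rate for the Power Moment Filter with Bounded Dynamics and Uncorrelated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the multivariate Bayesian filter of Wu and Lindquist converges as its order grows, when the system noise is standard Gaussian. The filter replaces each prior $\rho$ by $\theta/q$. Here $\theta$ is a Gaussian reference density, and $q$ is a polynomial of degree $2n$ in each variable computed from power moments. For references in a fixed compact family, we prove that the error of this replacement is at least $\exp(-(2b+o(1))\sqrt n)$. The constant $b$ is the $\ell^1$ distance from $\mathbb R^d$ to the complex zeros of $\rho$, and it is finite unless $\rho$ is Gaussian. The bound is attained by the whole recursion on every finite horizon, with the smallest $b$ encountered. This holds when the system functions and likelihoods are bounded, the references are wide enough, and $q$ is optimized over sums of squares or over nonnegative polynomials. For a non-Gaussian prior of such a system, the best $L^1$ approximation of the form $\theta/q$, with both factors chosen freely, has error $\exp(-\Theta(n^{2/3}))$. The same moments determine the prior to within $\exp(-n\log n+O(n))$.

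## I. Introduction

A Bayesian filter propagates a probability density, and an implementation must describe this density by finitely many numbers. Gaussian filters keep a mean and a covariance, Gaussian sum filters keep several of each, and particle filters keep weighted points. Wu and Lindquist proposed to keep power moments, in one variable [2] and in several [1]. Following the Kullback–Leibler scheme of Georgiou and Lindquist [3], they turn the moments into a density surrogate $\theta/q$ with $(2n+1)^d$ parameters.

The economy of this description depends on how the error decays with $n$, and [1] does not supply a rate. Its error bound involves the entropy gap between the prior and a product density. That gap is at least the mutual information of the coordinates, so the bound need not tend to zero.

Several related problems are well understood. Convergence of entropy estimates from moments on compact domains was studied by Borwein and Lewis [4], and rates for exponential families by Barron and Sheu [5]. On the circle, Nevai and Totik [6] related geometric decay of the reflection coefficients to analytic continuation of the reciprocal Szegő function. The closest precedent for our rate is Hille's theorem [7], which links analyticity in a strip to root-exponential decay of Hermite coefficients. That theorem concerns a linear expansion, whereas $\theta/q$ comes from a nonlinear problem with a positivity constraint on all of $\mathbb R^d$. Recovery of Gaussian mixtures from moments by other methods is treated in [8], [9]. We know of no earlier sharp rate for the surrogate of [1], [2].

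In this paper, we find the rate and its constant. Section II formulates the problem. Section III proves an oracle inequality for the surrogate and introduces the constant $b$. Section IV proves the lower bound, which needs Gaussian system noise but allows arbitrary dynamics. Section V proves the matching upper bound for bounded dynamics. Its main step writes $\theta/\rho$ exactly as a positive mixture of squared wave packets, so that sums of squares reach the full constant $2b$. The two bounds combine in Theorem 5.4. Section VI shows that the loss comes from the parametrization and not from the moments. Section VII gives examples.

## II. Problem formulation

Consider the system
$$x_{t+1}=f_t(x_t)+\eta_t,\qquad y_t=h_t(x_t)+\epsilon_t$$
with state in $\mathbb R^d$ and independent noises. We assume that $\eta_t$ has the standard Gaussian density $\gamma$. Any positive diagonal covariance reduces to this case by rescaling the coordinates.

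Fix the observations and write $\ell_t(x)=\rho_{\epsilon_t}(y_t-h_t(x))$. Starting from a density $\rho_0$, the exact priors $\rho_t$ are obtained as follows.

**Measurement update:** form $\ell_t\rho_t/\int\ell_t\rho_t$. The denominator is assumed positive and finite.

**Time update:** let $\nu_{t+1}$ be the image of this law under $f_t$, and put $\rho_{t+1}=\nu_{t+1}*\gamma$.

Let $\mathcal P_n$ be the cone of nonnegative polynomials of degree at most $2n$ in each variable. Let $\mathcal S_n$ be the subcone of sums of squares of polynomials of degree at most $n$ in each variable. In the notation of [1], these are the $G^\intercal\Lambda G$ with $\Lambda\succeq0$. Both cones are closed, and in general they differ. We let $\mathcal K_n$ denote either one.

Reference densities are taken from a fixed family $\mathcal G$ of Gaussians $\mathcal N(m,S)$, with $(m,S)$ in a compact set on which $S\succ\frac12I$. The reference may vary within $\mathcal G$ with $n$ and $t$. The rule of [1, Section VII] gives a diagonal $S\succ I$.

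**Definition 2.1.** Let $\rho$ be a positive density with finite moments up to order $2n$ in each variable. Its *rational surrogate* is $\hat\rho=\theta/\hat q$, where $\hat q$ minimizes
$$\mathbb J(q)=\int q\rho-\int\theta\log q,\qquad q\in\mathcal K_n .$$

This is the dual functional of [1], and it depends on $\rho$ only through those moments. The *filter of order $2n$* starts from $\hat\rho_0=\rho_0$. It applies the two updates to $\hat\rho_t$, obtaining $\tilde\nu_{t+1}*\gamma$, and takes the rational surrogate of this density as $\hat\rho_{t+1}$.

We measure errors in $L^1$ and in the weaker distance used in [1],
$$V(\hat\rho,\rho)=\sup_x\Big|\int_{(-\infty,x]}(\hat\rho-\rho)\Big|\le\|\hat\rho-\rho\|_1 .$$
For measures, $\|\cdot\|_1$ is the total variation norm. Vector norms are written $|x|$, $|x|_1$ and $|x|_\infty$, and $z\cdot z=\sum z_i^2$ for complex $z$. The letters $c,C$ denote positive constants that do not depend on $n$ or on $\theta\in\mathcal G$.

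## III. The density surrogate and the complex zeros of the prior

### A. Existence and an oracle inequality

**Lemma 3.1.** *The minimizer $\hat q$ exists and is unique. It satisfies*
$$\int\hat q\rho=1,\qquad \int q\hat\rho\le\int q\rho\quad(q\in\mathcal K_n).\tag{1}$$
*If $q_*\in\mathcal K_n$ and $\theta/q_*$ has the prescribed moments, then $q_*=\hat q$.*

*Proof.* On $\mathcal K_n$, the integral $\int q\rho$ is comparable to a norm of $q$, while $\int\theta\log q\le\log\int\theta q$. Hence $\mathbb J$ is coercive. It is lower semicontinuous by Fatou's lemma and strictly convex where finite, so it has a unique minimizer.

Minimality along the ray through $\hat q$ gives the equality in (1). Minimality against $\hat q+sq$ gives
$$s^{-1}\int\theta\log(1+sq/\hat q)\le\int q\rho,$$
and monotone convergence as $s\downarrow0$ gives the inequality. Finally, moment matching implies
$$\mathbb J(q)-\mathbb J(q_*)=\int\theta\Big(\frac q{q_*}-1-\log\frac q{q_*}\Big)\ge0.\qquad\blacksquare$$

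In several variables, minimizers of such problems can lie on the boundary of the cone and fail to match the moments [10]. We therefore do not assume exact matching. Taking $q=1$ in (1) gives $\int\hat\rho\le1$ in every case.

**Lemma 3.2.** *For every $q\in\mathcal K_n$,*
$$\|\hat\rho-\rho\|_1\le4\Big(\int\frac{\rho^2}{\theta}\Big)^{1/2}\big\|\sqrt q-\sqrt{\theta/\rho}\,\big\|_{L^2(\rho)} .$$

*Proof.* Put $v=q\rho/\theta$ and $\hat v=\hat q\rho/\theta$. The last norm equals $D=\|\sqrt v-1\|_{L^2(\theta)}$. By (1), $\int\theta\hat v=1$ and $\int\theta v/\hat v\le\int\theta v$. Hence
$$\int\theta\,\frac{(\hat v-\sqrt v)^2}{\hat v}=\int\theta\Big(\hat v-2\sqrt v+\frac v{\hat v}\Big)\le D^2 .$$
Where $\hat v\ge1$, we have
$$1-1/\hat v\le|\hat v-\sqrt v|/\sqrt{\hat v}+|\sqrt v-1|.$$
Thus $\|(1-1/\hat v)_+\|_{L^2(\theta)}\le2D$. Since $\hat\rho=\rho/\hat v$ has mass at most one,
$$\|\hat\rho-\rho\|_1\le2\int\rho\,(1-1/\hat v)_+ .$$
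The Cauchy–Schwarz inequality completes the proof. ∎

### B. The zero-free width

For any probability measure $\nu$, the density $\rho=\nu*\gamma$ extends to an entire function with
$$|\rho(x+iy)|\le e^{|y|^2/2}.\tag{2}$$

**Definition 3.3.** The *zero-free width* of $\rho$ is
$$b(\rho)=\inf\{|\operatorname{Im}z|_1:\ z\in\mathbb C^d,\ \rho(z)=0\}.$$

The zeros of $\rho$ are those of
$$M(z)=\frac{\rho(z)}{\gamma(z)}=\int e^{a\cdot z-|a|^2/2}\,d\nu(a).\tag{3}$$
The next lemma collects two classical observations.

**Lemma 3.4.** *We have $b(\rho)=\infty$ if and only if $\rho$ is Gaussian. If the support of $\nu$ has $\ell^\infty$ diameter at most $\Delta$, then $b(\rho)\ge\pi/\Delta$.*

*Proof.* If $\rho$ has no zeros, then $\rho=e^P$ with $P$ entire. By (2) and the Borel–Carathéodory inequality, $P$ has degree at most two. The converse is clear.

If $|\operatorname{Im}z|_1<\pi/\Delta$, the arguments of the integrand in (3) lie in an interval of length less than $\pi$. The integral then cannot vanish. ∎

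## IV. A lower bound on the error of the density surrogate

Let $H_k$ be the orthonormal Hermite polynomials of the one-dimensional standard Gaussian, so that
$$e^{z\zeta-\zeta^2/2}=\sum_{k\ge0}H_k(z)\,\zeta^k/\sqrt{k!}.\tag{4}$$
For a multi-index $\kappa$, put $H_\kappa(z)=\prod_iH_{\kappa_i}(z_i)$. We first show that a single integral bound limits the growth of $q$ away from $\mathbb R^d$.

**Lemma 4.1.** *For $q\in\mathcal P_n$ and $a,x,y\in\mathbb R^d$,*
$$|q(x+iy)|\le Cn^{3d/2}\,e^{|x-a|^2/2+2\sqrt n|y|_1}\int q(s)\gamma(s-a)\,ds .$$

*Proof.* In one variable, on the circle $|\zeta|=\sqrt k$,
$$\operatorname{Re}(z\zeta-\zeta^2/2)=x\operatorname{Re}\zeta-(\operatorname{Re}\zeta)^2-y\operatorname{Im}\zeta+\frac k2\le\frac{x^2}4+\sqrt k|y|+\frac k2 .$$
Cauchy's estimate in (4) and Stirling's bound give
$$|H_k(x+iy)|\le2(k+1)^{1/4}e^{x^2/4+\sqrt k|y|}.\tag{5}$$

By translation we may take $a=0$. Expand $q$ in the polynomials $H_\kappa(\sqrt2z)$, $|\kappa|_\infty\le2n$, which are orthonormal for $\pi^{-d/2}e^{-|x|^2}$. By (5) and $q\ge0$, every coefficient has modulus at most $Cn^{d/4}\int q\gamma$. Again by (5), each of these $(2n+1)^d$ polynomials has modulus at most $Cn^{d/4}e^{|x|^2/2+2\sqrt n|y|_1}$. Summing proves the claim. ∎

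**Theorem 4.2.** *Let $\rho=\nu*\gamma$ be non-Gaussian, with $\nu$ an arbitrary probability measure. Let $\hat\rho^{(n)}=\theta_n/q_n$ be integrable, where $\theta_n\in\mathcal G$ and $q_n\in\mathcal P_n$. Suppose that*
$$\int q_n\,(\nu^{(n)}*\gamma)\le1\tag{6}$$
*for some tight sequence of probability measures $\nu^{(n)}$. Then*
$$V(\hat\rho^{(n)},\rho)\ge\exp\big(-(2b(\rho)+o(1))\sqrt n\big).$$
*The same bound holds for the $L^1$ and $L^\infty$ errors.*

*Proof.* By Lemma 3.4, $\rho$ has a zero $z_0$. Put $\beta=|\operatorname{Im}z_0|_1$.

By tightness and (6), there is a bounded sequence $a_n$ with $\int q_n\gamma(\cdot-a_n)\le2$. Lemma 4.1 shows that $g_n(z)=q_n(z)e^{-z\cdot z}$ satisfies
$$|g_n(x+iy)|\le Cn^{3d/2}\exp\big(-|x|^2/4+|y|^2+2\sqrt n|y|_1\big).\tag{7}$$
Consider the entire function
$$\Phi_n(z)=\big(q_n(z)\rho(z)-\theta_n(z)\big)e^{-z\cdot z}.$$
Since $\rho(z_0)=0$ and $\mathcal G$ is compact, $|\Phi_n(z_0)|\ge c$. By (2), $\Phi_n$ obeys (7) with $C|y|^2$ in place of $|y|^2$. We estimate its Fourier transform on the two sides of $\Omega=2\sqrt n+n^{1/3}$.

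Suppose that $|\xi|_\infty>\Omega$. Shift the contour in a coordinate where $|\xi_i|$ is largest, and optimize the shift. This gives
$$|\widehat\Phi_n(\xi)|\le Cn^{3d/2}\exp\big(-c(|\xi|_\infty-2\sqrt n)^2\big).$$
Since $n^{2/3}$ dominates $\sqrt n$, it follows that
$$\int_{|\xi|_\infty>\Omega}|\widehat\Phi_n(\xi)|\,e^{\beta|\xi|_\infty}\,d\xi\longrightarrow0.\tag{8}$$

Suppose now that $|\xi|_\infty\le\Omega$, and put $\psi(x)=g_n(x)e^{-i\xi\cdot x}$. Then
$$\widehat\Phi_n(\xi)=\int\psi\,(\rho-\hat\rho^{(n)}).$$
Write $\psi(x)=(-1)^d\int_{s\ge x}\partial_1\cdots\partial_d\psi(s)\,ds$ and apply Fubini's theorem. We obtain
$$|\widehat\Phi_n(\xi)|\le\|\partial_1\cdots\partial_d\psi\|_1\,V(\hat\rho^{(n)},\rho)\le Cn^C\,V(\hat\rho^{(n)},\rho).\tag{9}$$
The last step uses (7) and Cauchy's estimate on polydiscs of radius $n^{-1/2}$.

Fourier inversion at the complex point $z_0$, with (8) and (9), yields
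$$c\le Cn^Ce^{\beta\Omega}\,V(\hat\rho^{(n)},\rho)+o(1).$$
Hence $\limsup n^{-1/2}\log(1/V)\le2\beta$, and we take the infimum over $z_0$.

The $L^1$ error dominates $V$. For the $L^\infty$ error, replace (9) by $|\widehat\Phi_n(\xi)|\le\|g_n\|_1\|\hat\rho^{(n)}-\rho\|_\infty$. ∎

*Remark.* Every $\theta/q$ that matches the moments of $\rho$ satisfies (6) with $\nu^{(n)}=\nu$, because $\int q\rho=\int q\,(\theta/q)=1$. By scaling, so does every minimizer of $\mathbb J$ over any subcone of $\mathcal P_n$. This includes the cone of structured matrices $\Lambda$ used in [1]. Condition (6) also survives when a surrogate of mass less than one is normalized.

## V. Error analysis of the filter

In this section, $\nu$ and $\tilde\nu$ are probability measures on $[-R,R]^d$, and $\rho=\nu*\gamma$, $\tilde\rho=\tilde\nu*\gamma$.

By Lemma 3.2, we need a sum of squares close to $\theta/\rho$. A polynomial of degree $n$ can follow oscillations of frequency up to $\sqrt n$, while Theorem 4.2 leaves room for frequency $2\sqrt n$. We will therefore produce each oscillation of $\theta/\rho$ by squaring a wave of half its frequency.

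### A. Polynomial approximation of plane waves

**Lemma 5.1.** *Fix $\delta\in(0,1)$. For $|\omega|_\infty\le(1-\delta)\sqrt n$ there is a complex polynomial $P_\omega$, of degree at most $n$ in each variable and continuous in $\omega$, such that for every $\tilde\nu$*
$$\|e^{i\omega\cdot x}-P_\omega\|_{L^2(\tilde\rho)}\le Ce^{-cn}.$$

*Proof.* By (4),
$$e^{i\omega\cdot x}=\sum_\kappa\Big(\prod_j\alpha_{\kappa_j}(\omega_j)\Big)H_\kappa(x),\qquad \alpha_k(\lambda)=e^{-\lambda^2/2}\frac{(i\lambda)^k}{\sqrt{k!}} .$$
Let $P_\omega$ be the sum over $|\kappa|_\infty\le n$.

We always have $|\alpha_k|\le1$. For $k>n$, put $s=\omega_j^2/k\le(1-\delta)^2$. The bound $k!\ge(k/e)^k$ gives $|\alpha_k(\omega_j)|^2\le(se^{1-s})^k$, so $|\alpha_k(\omega_j)|\le e^{-ck}$.

Formula (4) also gives, in one variable,
$$\int H_k(x+a)^2\gamma(x)\,dx=\sum_{j=0}^k\binom kj\frac{a^{2j}}{j!}\le e^{2|a|\sqrt k}.$$
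Hence $\|H_\kappa\|_{L^2(\tilde\rho)}\le\prod_je^{R\sqrt{\kappa_j}}$. By the triangle inequality, the remainder has norm at most
$$d\,\big((n+1)e^{R\sqrt n}+C\big)^{d-1}\sum_{k>n}e^{-ck+R\sqrt k}\le Ce^{-c'n}.\qquad\blacksquare$$

### B. A positive representation of the reciprocal prior

Put $u=1/M=\gamma/\rho$. By (3), for real $x,s$,
$$u(x)\le e^{R|x-s|_1}u(s),\qquad e^{-R|x|_1}\le u(x)\le Ce^{R|x|_1}.\tag{10}$$

**Lemma 5.2.** *Let $0<\beta<b_0\le b(\rho)$, with $b_0$ finite. There are a Gaussian density $\chi=\mathcal N(0,\tau I)$ with $\tau\le\frac12$, a measurable family of positive measures $m_s$ on $\mathbb R^d$, and measurable phases $\phi(s,\xi)$ such that*
$$u(x)=\iint\chi(x-s)\cos^2\big(\xi\cdot x+\phi(s,\xi)\big)\,m_s(d\xi)\,ds\tag{11}$$
*and, for all $\Omega>0$,*
$$m_s(\mathbb R^d)\le2u(s),\qquad m_s\{|\xi|_\infty>\Omega\}\le Cu(s)e^{-2\beta\Omega}.\tag{12}$$
*The constants $\tau$ and $C$ depend only on $d,R,\beta,b_0$.*

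*Proof.* Fix $\beta_1\in(\beta,b_0)$. We first show that
$$|u(x+iy)|\le Cu(x)\qquad(|y|_1\le\beta_1).\tag{13}$$
The function $\zeta\mapsto M(x+\zeta y)/M(x)$ has no zeros in the disc $|\zeta|<b_0/\beta_1$. It equals one at the origin and has modulus at most $e^{Rb_0}$. Apply Harnack's inequality at $\zeta=i$ to the nonnegative harmonic function
$$Rb_0-\log|M(x+\zeta y)/M(x)|.$$
This proves (13). By (10) and Cauchy's estimate, it follows that $|\partial^\kappa u|\le C_\kappa u$ on $\mathbb R^d$.

Let $\tau\le\frac12$ and $r=u-u*\chi$. The function $r$ is holomorphic in the same tube as $u$, and $|r(x+iy)|\le Cu(x)$ for $|y|_1\le\beta_1$. The mean value theorem and (10) give
$$|\partial^\kappa r(x)|\le C_\kappa\sqrt\tau\,u(x)\qquad(x\in\mathbb R^d),\tag{14}$$
with $C_\kappa$ independent of $\tau$. Put $r_s(x)=2^{d/2}r(x)e^{-|x-s|^2/(2\tau)}$. Since $\int\chi(s)e^{-|s|^2/(2\tau)}ds=2^{-d/2}$, we have
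$$u(x)=\int\chi(x-s)\,\big(u(s)+r_s(x)\big)\,ds.\tag{15}$$

Write $r_s(x)=\int A(s,\xi)e^{2i\xi\cdot x}d\xi$. The quantity $\int|A(s,\xi)|d\xi$ is unchanged when $r_s$ is translated or dilated. By the Cauchy–Schwarz inequality and Plancherel's theorem, it is at most a constant times the Sobolev $H^d$ norm of
$$v\mapsto r(s+\sqrt\tau v)\,e^{-|v|^2/2}.$$
By (10) and (14), this norm is at most $C\sqrt\tau\,u(s)$. We now fix $\tau$ so small that
$$\int|A(s,\xi)|\,d\xi\le u(s)\quad\text{for all }s.\tag{16}$$
Shifting the contour by $\beta_1$ in a coordinate where $|\xi_i|$ is largest gives
$$|A(s,\xi)|\le Cu(s)e^{-2\beta_1|\xi|_\infty}.\tag{17}$$

Let $\phi=\frac12\arg A$ for $\xi\ne0$, and let $\phi(s,0)=0$. Since $r_s$ is real and $\cos2t=2\cos^2t-1$,
$$u(s)+r_s(x)=\int\cos^2(\xi\cdot x+\phi)\,m_s(d\xi),$$
where
$$m_s=\Big(u(s)-\int|A(s,\xi)|\,d\xi\Big)\delta_0+2|A(s,\xi)|\,d\xi .$$
This measure is positive by (16). Now (15) gives (11), and (16) and (17) give (12). ∎

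### C. The exact rate

**Theorem 5.3.** *Let $0<\beta<b_0\le b(\rho)$, with $b_0$ finite. Let $\hat\rho$ be the rational surrogate of $\tilde\rho$ with reference $\theta\in\mathcal G$. Then*
$$\|\hat\rho-\rho\|_1\le C\big(e^{-2\beta\sqrt n}+\|\tilde\nu-\nu\|_1\big),$$
*where $C$ depends only on $d,R,\beta,b_0,\mathcal G$.*

*Proof.* Choose $\beta'\in(\beta,b_0)$, define $\delta$ by $(1-2\delta)\beta'=\beta$, and apply Lemma 5.2 with $\beta'$. Put $w=\sqrt{\theta/\gamma}$, so that $\theta/\rho=w^2u$. All unmarked norms in this proof are those of $L^2(\tilde\rho)$.

*Step 1: changing the prior.* By (3) and (10),
$$|\tilde\rho/\rho-1|\le Ce^{2R|x|_1}\|\tilde\nu-\nu\|_1.$$
Hence $\int\theta\tilde\rho/\rho\le C$ and
$$\big\|w\sqrt u-\sqrt{\theta/\tilde\rho}\,\big\|=\big\|\sqrt{\tilde\rho/\rho}-1\big\|_{L^2(\theta)}\le C\|\tilde\nu-\nu\|_1.\tag{18}$$

*Step 2: removing high frequencies.* Let $u_n$ be the integral (11) restricted to $|\xi|_\infty\le\Omega:=(1-2\delta)\sqrt n$. By (10) and (12),
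$$0\le u-u_n\le Ce^{-2\beta\sqrt n}u.$$
Since $\sqrt u-\sqrt{u_n}\le(u-u_n)/\sqrt u$, we obtain
$$\|w\sqrt u-w\sqrt{u_n}\|\le Ce^{-2\beta\sqrt n}.\tag{19}$$

*Step 3: replacing wave packets by polynomials.* Put
$$E_s(x)=w(x)\chi(x-s)^{1/2},\qquad g_{s,\xi}(x)=E_s(x)\cos(\xi\cdot x+\phi(s,\xi)).$$
Then
$$w^2u_n=\iint_{|\xi|_\infty\le\Omega}g_{s,\xi}^2\,m_s(d\xi)\,ds.$$

The envelope $E_s$ is a Gaussian function. The quadratic part of its exponent is $-\frac14x^\intercal\big(S^{-1}+(\tau^{-1}-1)I\big)x$, and this matrix lies between $I$ and $CI$. Also
$$E_s(x)^2\le Ce^{|x|^2/2-|x-s|^2}\le Ce^{|s|^2}.$$
Therefore
$$E_s(x)=\int B_s(\omega)e^{i\omega\cdot x}d\omega,\qquad|B_s(\omega)|\le Ce^{|s|^2-c|\omega|^2}.$$

For $|s|\le n^{1/3}$ and $|\xi|_\infty\le\Omega$, define
$$p_{s,\xi}=\operatorname{Re}\Big(e^{i\phi(s,\xi)}\int_{|\omega|_\infty\le\delta\sqrt n}B_s(\omega)P_{\xi+\omega}\,d\omega\Big).$$
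Here $|\xi+\omega|_\infty\le(1-\delta)\sqrt n$, so Lemma 5.1 applies. Together with the Gaussian tail of $B_s$, it gives
$$\|g_{s,\xi}-p_{s,\xi}\|\le Ce^{n^{2/3}-cn}.$$
For $|s|>n^{1/3}$, put $p_{s,\xi}=0$. Let
$$q=\iint_{|\xi|_\infty\le\Omega}p_{s,\xi}^2\,m_s(d\xi)\,ds .$$
This polynomial has a Gram matrix that is an integral of positive semidefinite matrices. Thus $q\in\mathcal S_n\subset\mathcal K_n$.

The triangle inequality in $L^2(m_s(d\xi)\,ds)$, applied at each $x$, gives
$$\|\sqrt q-w\sqrt{u_n}\|^2\le\iint_{|\xi|_\infty\le\Omega}\|g_{s,\xi}-p_{s,\xi}\|^2\,m_s(d\xi)\,ds .$$
The region $|s|\le n^{1/3}$ has measure at most $Ce^{Cn^{1/3}}$, so it contributes at most $Ce^{-cn}$. Since $w^2\tilde\rho\le\theta e^{R|x|_1}$, the remaining region contributes at most
$$C\int_{|s|>n^{1/3}}\int\theta(x)\chi(x-s)e^{R|x|_1+R|s|_1}\,dx\,ds\le Ce^{-cn^{2/3}}.$$
Consequently
$$\|\sqrt q-w\sqrt{u_n}\|\le Ce^{-cn^{2/3}}.\tag{20}$$

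*Step 4: conclusion.* We have $\tilde\rho\le\gamma e^{R|x|_1}$, and $S\succ\frac12I$ on the compact family $\mathcal G$. Hence $\int\tilde\rho^2/\theta\le C$. Apply Lemma 3.2 to $\tilde\rho$ and $q$, and insert (18)–(20). Finally, use $\|\tilde\rho-\rho\|_1\le\|\tilde\nu-\nu\|_1$. ∎

We can now state the main result.

**Theorem 5.4.** *In the setting of Section II, fix $T\ge1$ and assume that $f_t$ and $\ell_t$ are bounded for $t<T$. Put*
$$b_*=\min_{1\le t\le T}b(\rho_t).$$
*For either cone $\mathcal K_n$ and any choice of references in $\mathcal G$, the filter of order $2n$ satisfies*
$$\lim_{n\to\infty}\frac1{\sqrt n}\log\max_{1\le t\le T}\|\hat\rho_t-\rho_t\|_1=\lim_{n\to\infty}\frac1{\sqrt n}\log\max_{1\le t\le T}V(\hat\rho_t,\rho_t)=-2b_* .$$
*Here $b_*>0$, and $b_*<\infty$ unless all of $\rho_1,\dots,\rho_T$ are Gaussian.*

*Proof.* All the measures $\nu_t$ and $\tilde\nu_t$ lie in one cube, so the last sentence follows from Lemma 3.4.

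Put $e_t=\|\hat\rho_t-\rho_t\|_1$, so that $e_0=0$. Bayes' formula gives
$$\|\tilde\nu_{t+1}-\nu_{t+1}\|_1\le\frac{2\|\ell_t\|_\infty}{\int\ell_t\rho_t}\,e_t .$$
For $0<\beta<b_*$, Theorem 5.3 then gives $e_{t+1}\le C(e^{-2\beta\sqrt n}+e_t)$. By induction, $\max_te_t\le Ce^{-2\beta\sqrt n}$.

If $b_*<\infty$, choose $t$ with $b(\rho_t)=b_*$. By (1), the denominator of $\hat\rho_t$ satisfies (6) with $\nu^{(n)}=\tilde\nu_t$. Theorem 4.2 gives the opposite bound for $V$. Since $V$ is at most the $L^1$ error, both limits follow. ∎

The exponent is thus set by the least favorable single prior. It does not depend on the references in $\mathcal G$, and restricting $q$ to sums of squares does not change it.

## VI. Moments vs parametrization: a discussion

Three things could be responsible for the root-exponential rate: the way $q$ is fitted, the form $\theta/q$, or the moments themselves. In this section we separate them.

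Let $\mathcal E_n(\rho)$ be the infimum of $\|\theta/q-\rho\|_1$ over all Gaussian densities $\theta$ and all nonzero $q\in\mathcal P_n$. No moment condition is imposed, and $\theta$ need not belong to $\mathcal G$.

We use the inequality of Brudnyi and Ganzburg [11]. If $B\subset\mathbb R^d$ is a convex body, $F\subset B$ has positive measure, and $p$ is a real polynomial of total degree at most $k$, then
$$\sup_B|p|\le\big(4d\,|B|/|F|\big)^k\sup_F|p|.\tag{21}$$

**Theorem 6.1.** *If $\rho=\nu*\gamma$ is not Gaussian, then $\mathcal E_n(\rho)\ge e^{-Cn^{2/3}}$ for large $n$. If $\nu$ has compact support, then $\mathcal E_n(\rho)\le e^{-cn^{2/3}}$ for large $n$.*

*Proof.* For the lower bound we use only that $q$ has total degree at most $k=2dn$. We may therefore translate and rotate so that $\rho$ vanishes at $z_0=i\beta(1,\dots,1)$, with $\beta>0$.

Let $L=Kn^{1/3}$, where $K$ will be chosen later. Put $B=[-L,L]^d$ and $D=\{z:|z_i|\le L\text{ for all }i\}$. For large $n$ we have $\rho\ge e^{-dL^2}$ on $B$.

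Suppose that $\|\theta/q-\rho\|_1\le e^{-(d+2)L^2}$. Then $|\theta/q-\rho|\le e^{-L^2}\rho$ on $B\setminus Z$, for a set $Z$ with $|Z|\le e^{-L^2}$. The entire function $\Psi=q\rho/\theta-1$ therefore satisfies
$$\Psi(z_0)=-1,\qquad|\Psi|\le2e^{-L^2}\ \text{on }B\setminus Z.$$

We next bound $\Psi$ on $D$, with constants independent of $\theta$, $q$ and $K$. Let $\mu=\max_Bq$. Bernstein's inequality in each variable gives $|q|\le C^n\mu$ on $D$. By (21), $q\ge(32d)^{-k}\mu$ on at least three quarters of $B$. Hence
$$|\log(\theta/\mu)|\le C(n+L^2)$$
on at least half of $B$. The function $\log(\theta/\mu)$ is a quadratic polynomial, so (21) and Bernstein's inequality extend this bound to $D$. Together with (2), this gives
$$\log|\Psi|\le C(n+L^2)\quad\text{on }D.$$

Let $\sigma$ be harmonic measure at $i\beta$ for the upper half-disc of radius $L$. It gives the arc mass $\frac4\pi\arctan(\beta/L)$, and its density on the diameter is at most $1/(\pi\beta)$. Thus $\sigma^{\otimes d}$ gives mass at most $C/L$ to the complement of $B\setminus Z$. Subharmonicity in each variable yields, for large $n$,
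$$0=\log|\Psi(z_0)|\le\int\log|\Psi|\,d\sigma^{\otimes d}\le-\tfrac12L^2+C\,\frac{n+L^2}{L}.$$
If $K^3>4C$, this is false for large $n$. The lower bound follows.

For the upper bound, fix a Gaussian $\theta$ and put $g=\sqrt{\theta/\rho}$. By Lemma 3.4, (10) and (13), there is $\beta>0$ such that $g$ is holomorphic for $|\operatorname{Im}z|_\infty\le\beta$. There $|g(z)|\le e^{C(1+|z|^2)}$, and on $\mathbb R^d$ we have $g(x)\ge e^{-C(1+|x|^2)}$.

Let $p$ be the tensor Chebyshev expansion of $g$ on $[-L,L]^d$, truncated at degree $n$ in each variable. The Bernstein ellipses with parameter $1+\beta/L$ lie in the strip. Hence, for large $L$,
$$|p/g-1|\le e^{CL^2-\beta n/(2L)}\quad\text{on }[-L,L]^d.$$
With $L=c_0n^{1/3}$ and $c_0$ small, the right side is at most $e^{-L^2}$. Put
$$q=p^2+\sum_i(2x_i/L)^{2n}.$$
For large $n$, there are three regions:

- Where $|x|_\infty\le L/4$, the added sum is at most $d4^{-n}$, so $\theta/q=\rho\,(1+O(e^{-L^2}))$.
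- On the rest of the cube, $\theta/q\le2\rho$.
- Outside the cube, $\theta/q\le4^{-n}\theta$.

Since $\rho$ gives mass at most $Ce^{-cL^2}$ to $\{|x|_\infty>L/4\}$, the claim follows. ∎

The moments contain far more information than either rate reflects. The next estimate is the standard moment comparison for Gaussian mixtures (see [8]), written for the moments used in [1].

**Proposition 6.2.** *Let $\nu,\nu'$ be probability measures on $[-R,R]^d$. If $\nu*\gamma$ and $\nu'*\gamma$ have the same moments up to order $2n$ in each variable, then*
$$\|\nu*\gamma-\nu'*\gamma\|_1\le e^{-n\log n+O(n)}.$$

*Proof.* Convolution with $\gamma$ acts triangularly on these moments, so $\nu$ and $\nu'$ share them. By (3) and (4), the Hermite coefficients of $(\nu*\gamma)/\gamma$ are $\int a^\kappa d\nu/\sqrt{\kappa!}$. The Cauchy–Schwarz inequality and Parseval's identity bound the squared $L^1$ distance by
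$$\sum_{|\kappa|_\infty>2n}\frac{4R^{2|\kappa|_1}}{\kappa!}\le\frac{4d\,e^{dR^2}R^{4n+2}}{(2n+1)!}.\qquad\blacksquare$$

For a fixed non-Gaussian prior with $\nu$ in a known cube, the results compare as follows.

| Description of the prior | $L^1$ error | Value of $(2n+1)^d$ needed for error $\varepsilon$ |
|---|---|---|
| Rational surrogate | $e^{-(2b+o(1))\sqrt n}$ | $\sim(2b^2)^{-d}\log^{2d}(1/\varepsilon)$ |
| Best possible $\theta/q$ | $e^{-\Theta(n^{2/3})}$ | $\Theta(\log^{3d/2}(1/\varepsilon))$ |
| Moment-matching mixture with means in the cube | at most $e^{-n\log n+O(n)}$ | $O\big((\log(1/\varepsilon)/\log\log(1/\varepsilon))^d\big)$ |

## VII. Examples

**Example 1: two modes.** Suppose that $\nu$ has exactly two atoms $a,a'$. By (3), the zeros of $\rho$ are the points where $(a-a')\cdot z$ equals a fixed real number plus an odd multiple of $i\pi$. Hence
$$b(\rho)=\pi/|a-a'|_\infty,$$
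whatever the weights.

Now consider a relay system in which $f_t$ takes the two values $a,a'$, each with positive posterior probability. Let the likelihoods be bounded and the noise covariance be $\sigma^2I$. After rescaling, Theorem 5.4 gives the error
$$\exp\Big(-\Big(\frac{2\pi\sigma}{|a-a'|_\infty}+o(1)\Big)\sqrt n\Big).$$
Asymptotically, halving the noise level multiplies the required order by four and the number of parameters by $4^d$.

**Example 2: the worst case.** The constant in Theorem 5.3 is uniform over all $\nu$ on $[-R,R]^d$ when $b_0=\pi/(2R)$, by Lemma 3.4. Example 1 attains this width. The supremum over these $\nu$ of the $L^1$ error of the rational surrogate is therefore $\exp(-(\pi/R+o(1))\sqrt n)$.

**Example 3: the mixtures of [1].** The first two simulations of [1] use mixtures of four unit Gaussians and $\theta=\mathcal N(0,4I)$. In both, the means have $\ell^\infty$ diameter four, so $b\ge\pi/4$.

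In both, the convex hull of the means has an edge $[a,a']$ with $|a-a'|_\infty=3$ that contains no other mean. Let $v$ be its outer normal. As $s\to\infty$, the function $e^{-sa\cdot v}M(z+sv)$ converges locally uniformly to the sum of the two terms belonging to $a$ and $a'$. Hurwitz's theorem and Example 1 give $b\le\pi/3$.

By Theorems 4.2 and 5.3, the error of the rational surrogate for each of these priors is $\exp(-(\lambda+o(1))\sqrt n)$, with $\pi/2\le\lambda\le2\pi/3$.

## VIII. Conclusion

With standard Gaussian system noise and references in $\mathcal G$, no moment-matching surrogate $\theta/q$ approaches a non-Gaussian prior faster than $\exp(-(2b+o(1))\sqrt n)$. With bounded dynamics and likelihoods, the filter attains this rate on every finite horizon, even when $q$ is restricted to sums of squares. Fitting $\theta/q$ in another way can raise the power of $n$ in the $L^1$ rate from $1/2$ to $2/3$, and no further. Geometric convergence requires a different parametrization.

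These statements are asymptotic in $n$ for fixed dimension and horizon, and they concern the error of the density. Particular posterior expectations may converge faster. We have not determined the exact constant for correlated noise or for unbounded dynamics.
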